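# A SHORT PROOF OF THE VARIANCE BOUND FOR UNBIASED ZEROTH-ORDER GRADIENT SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen (2020) constructed an unbiased gradient estimator from four function values and stated a variance bound with a constant $M$ independent of the dimension $d$. For the mean squared error, which is the intended meaning, that statement is false. We prove unbiasedness and the stated inequality with the smallest possible constant, $M=(d-1)/2$, by summing one geometric series and conditioning once. The same argument shows that the inequality holds with $M=1$ for the largest eigenvalue of the covariance matrix. We also correct the resulting complexity bound for nonconvex stochastic programming.

## 1 INTRODUCTION

When an objective can be evaluated but its gradient is unavailable, one usually resorts to finite differences and accepts their bias. Chen (2020) removes the bias by adding one randomly chosen term of a telescoping series to a difference quotient. This produces a scalar $U$ along a random unit direction $u\in\mathbb R^d$, and the gradient estimator is $G=dUu$. The main theorem of that paper, Theorem 2, asserts that $\mathbb E[G]=\nabla f(x)$ and

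$$
\operatorname{Var}(dU)<2M\|\nabla f(x)\|^2+B,\qquad 
B=4c^2d^2L^2\delta^2\left(1+\frac{1}{p(1-p)(1-\delta^2/p)}\right). \tag{1}
$$

Here $L$ is the Lipschitz constant of the gradient, $c,\delta,p$ are parameters of the estimator, and $M$ is an absolute constant. In both the proof and the application, the left side stands for $\mathbb E\|G-\nabla f(x)\|^2$.

**With that meaning, the theorem cannot be proved as stated.** For linear $f$, the mean squared error equals $(d-1)\|\nabla f(x)\|^2$, so $M$ must grow with $d$. We prove every other part of the theorem, for the same estimator and the same range of parameters.

The paper makes three contributions.

- We give a proof of a few lines for unbiasedness and for (1) with the optimal $M$. It needs no Hessian and no separate convergence argument, and the bias of the first difference quotient never enters the variance bound.
- We show that an absolute constant is valid in a weaker sense: the variance of $G$ in each fixed direction satisfies (1) with $M=1$.
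- We give a counterexample to the dimension-free complexity bound that was deduced from (1), and prove a corrected bound.

Section 2 reviews earlier work. Section 3 defines the estimator and states the theorems, and Section 4 treats the optimization problem. The theorems are proved in the appendix.

## 2 LITERATURE REVIEW

Removing bias with a randomized telescoping series is a technique of McLeish (2011) and Rhee and Glynn (2015). The correction in Chen's construction is a single-term estimator in the sense of Rhee and Glynn, and the formula we use for its second moment is standard in that literature.

The proof in Chen (2020) checks absolute convergence, bounds the second moment of the correction, bounds the bias of the first quotient by the mean value theorem, and recombines the two. It then splits the vector error again, expands it in coordinates, and uses the density of a coordinate on the sphere together with Gamma function asymptotics. Of these steps we keep only the second-moment calculation, equation (14) there, which we redo below. The error in that proof is in the coordinate expansion leading to its equation (19), which omits the terms $d^2\sum_{i\ne j}(\partial_jf(x))^2\,\mathbb E[u_i^2u_j^2]$.

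The closest work, and the only later analysis of this estimator that we know, is Ma and Huang (2025). They allow general step lengths $t_n$ and probabilities $p_n$, and their Theorem 3.1 already has the correct coefficient $d-1$. In our normalization it reads

$$
\mathbb E\|G-\nabla f(x)\|^2\le(d-1)\|\nabla f(x)\|^2+d^2L^2\left(\tfrac34t_1^2+\tfrac12\rho\right),\qquad 
\rho=\sum_{n\ge1}\frac{(t_{n+1}-t_n)^2}{p_n}. \tag{2}
$$

They assume $f\in C^2$ and establish absolute convergence in a separate proposition. As outlined in their Section 3.1, the variance proof uses second-order Taylor expansions, the mean value theorem and auxiliary lemmas. They also use an orthogonal decomposition of the variance to compare their estimators with one another.

Our simplification comes from the order of the steps. Once the direction is fixed, the first quotient is a constant and contributes no variance. A single bound on the second moment of the correction therefore gives integrability, justifies the telescoping, and bounds the variance. The argument also yields a sharper form of (2) without the $C^2$ assumption (Remark 1).

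The fourth-moment calculation behind our covariance bound is standard for random-direction estimators; see, for example, Malladi et al. (2023). The descent argument in Section 4 is that of Ghadimi and Lan (2013). Xia and Yuan (2026) prove lower bounds linear in $d$ for general zeroth-order algorithms in related oracle models. None of these results is assumed in our proofs.

## 3 FORMULATION

Fix $L>0$, a domain $\mathbb D\subseteq\mathbb R^d$ and an interior point $x$, and write $g=\nabla f(x)$. Let $C_L^{1,1}(\mathbb D)$ be the class of functions with $L$-Lipschitz gradient. The only property of this class that the theorems use is

$$
|f(y)-f(x)-\langle g,y-x\rangle|\le \tfrac L2\|y-x\|^2,\qquad y\in\mathbb D. \tag{3}
$$

On a convex domain, (3) follows by integrating the gradient along a segment. On other domains we follow Chen (2020), who treats (3) as a characterization of the class.

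### 3.1 One-Dimensional Gradient Estimation

**Assumption 1** The parameters satisfy $c>0$, $0<\delta<1$ and $\delta^2<p<1$. The random level $N$ has law $P(N=n)=p_n=(1-p)p^{n-1}$ for $n\ge1$.

All our bounds involve the geometric series

$$
V=\sum_{n\ge1}\frac{(cL\delta^n)^2}{p_n}=\frac{c^2L^2\delta^2}{(1-p)(1-\delta^2/p)}. \tag{4}
$$

Comparison with (1) shows that $d^2V<B/4$.

Let $t_n$ be real numbers with $|t_n|=c\delta^n$. For a real function $\varphi$ defined at $0$ and at these points, set

$$
q_n=\frac{\varphi(t_n)-\varphi(0)}{t_n},\qquad U=q_1+\frac{q_{N+1}-q_N}{p_N}. \tag{5}
$$

**Theorem 1** Let Assumption 1 hold, and let $a\in\mathbb R$ satisfy $|\varphi(t_n)-\varphi(0)-at_n|\le Lt_n^2/2$ for all $n$. Then $U$ is square integrable, $\mathbb E[U]=a$, and $\operatorname{Var}(U)\le V$.

With $\varphi(t)=f(x+t)$ and $a=f'(x)$, this contains Theorem 1 and Proposition 1 of Chen (2020).

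### 3.2 Multi-Dimensional Gradient Estimation

**Assumption 2** Assumption 1 holds. The direction $u$ is uniform on the unit sphere $\mathbb S^{d-1}$ and independent of $N$, and all points $x+c\delta^nu$ lie in $\mathbb D$.

---

**Algorithm 1** Four-point gradient estimator (Chen 2020)

1. Draw $N$ and $u$.
2. Compute $U$ from (5), with $\varphi(t)=f(x+tu)$ and $t_n=c\delta^n$. This uses the values of $\varphi$ at $0,t_1,t_N,t_{N+1}$.
3. Return $G=dUu$.

---

**Theorem 2** Let Assumption 2 hold and let $f\in C_L^{1,1}(\mathbb D)$. Then $G$ is square integrable, $\mathbb E[G]=g$, and

$$
(d-1)\|g\|^2\;\le\;\mathbb E\|G-g\|^2\;\le\;(d-1)\|g\|^2+d^2V. \tag{6}
$$

In addition, every unit vector $w$ satisfies

$$
\operatorname{Var}\langle G,w\rangle\le2\|g\|^2+dV. \tag{7}
$$

This settles (1) under three readings of its left side: the intended one, the literal one, and a weaker one that admits an absolute constant.

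**Corollary 1** Let Assumption 2 hold.

- (a) With left side $\mathbb E\|G-g\|^2$, inequality (1) holds for all $f\in C_L^{1,1}(\mathbb D)$ if and only if $M\ge(d-1)/2$.
- (b) With left side the variance of the scalar $dU$, it holds for all such $f$ if and only if $M\ge d/2$.
- (c) With left side the largest eigenvalue of $\operatorname{Cov}(G)$, it holds for all such $f$ with $M=1$, in every dimension.

**Remark 1** The proof also covers general steps and probabilities. If $f\in C_L^{1,1}(\mathbb R^d)$, then $q_n=\int_0^1\langle\nabla f(x+st_nu),u\rangle\,ds$, so $|q_{n+1}-q_n|\le L|t_{n+1}-t_n|/2$. Insert this bound in (10) below. Theorem 2 then holds with $L^2\rho/4$ in place of $V$, for any positive $t_n\to0$ and any positive probabilities $p_n$ with $\rho<\infty$. This removes the $t_1^2$ term from (2) and halves the $\rho$ term.

## 4 APPLICATION TO NONCONVEX STOCHASTIC PROGRAMMING

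Let $f(x)=\mathbb E[F(x,\xi)]$ have infimum $f^*>-\infty$, where $F(\cdot,\xi)\in C_L^{1,1}(\mathbb R^d)$ almost surely. For a starting point $x_1$, put $D_f^2=2(f(x_1)-f^*)/L$. Chen (2020) uses Algorithm 1 inside the randomized stochastic gradient (RSG) method of Ghadimi and Lan (2013).

---

**Algorithm 2** RSG with the four-point estimator

Input: a starting point $x_1$, a horizon $T$ and a step size $\gamma$.

1. For $k=1,\dots,T$, draw $\xi_k,N_k,u_k$ independently of each other and of the past. Apply Algorithm 1 to $F(\cdot,\xi_k)$ at $x_k$ to obtain $G_k$, and set $x_{k+1}=x_k-\gamma G_k$.
2. Return $x_R$, where $R$ is independent and uniform on $\{1,\dots,T\}$.

---

### 4.1 A Counterexample to the Dimension-Free Bound

Proposition 2 of Chen (2020) asserts that, for any $\tilde D>0$ and a corresponding step size,

$$
\mathbb E\|\nabla f(x_R)\|^2\le\frac{(1+2M)L^2D_f^2}{T}+\left(\tilde D+\frac{D_f^2}{\tilde D}\right)L\sqrt{\frac{B}{2T}}. \tag{8}
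$$

No choice of step size makes this true with an absolute $M$. Take $F(x,\xi)=f(x)=\|x\|^2/2$ and $\|x_1\|=1$, so that $L=D_f=1$. The update preserves the component of $x_k$ orthogonal to $u_k$. Hence

$$
\mathbb E\|x_{k+1}\|^2\ge\mathbb E\left[\|x_k\|^2-\langle x_k,u_k\rangle^2\right]=(1-1/d)\,\mathbb E\|x_k\|^2 .
$$

For $d=2T$, the left side of (8) is therefore at least $(1-1/d)^T\ge1/2$. Now fix $\delta,p,\tilde D$ and take $c=1/d$. Then $B$ does not depend on $T$, and the right side of (8) tends to zero as $T\to\infty$.

### 4.2 The Corrected Bound

A valid bound must also account for the noise in $\xi$, which does not appear in (8). We use the usual condition.

**Assumption 3** For every $x$, we have $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Proposition 1** Let Assumptions 1 and 3 hold, and let $\tilde D>0$. Put $S=\sqrt{d\sigma^2+d^2V}$ and $\gamma=\min\{1/(dL),\,\tilde D/(S\sqrt T)\}$. Then Algorithm 2 satisfies

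$$
\mathbb E\|\nabla f(x_R)\|^2\le\frac{dL^2D_f^2}{T}+\left(\tilde D+\frac{D_f^2}{\tilde D}\right)\frac{LS}{\sqrt T}. \tag{9}
$$

**Remark 2** For $\sigma=0$, the right side of (9) is smaller than that of (8) with $M=(d-1)/2$. With $c=1/d$ and the other parameters fixed, $O\big(d/\varepsilon+(1+d\sigma^2)/\varepsilon^2\big)$ evaluations give $\mathbb E\|\nabla f(x_R)\|^2\le\varepsilon$.

*Proof.* Apply Theorem 2 conditionally on $(x_k,\xi_k)$ and average over $\xi_k$. This gives

$$
\mathbb E[G_k\mid x_k]=\nabla f(x_k),\qquad \mathbb E\left[\|G_k\|^2\mid x_k\right]\le d\|\nabla f(x_k)\|^2+S^2 .
$$

Since $\nabla f$ is $L$-Lipschitz, induction shows that every $x_k$ is square integrable, so the expectations below are finite. By (3) and $\gamma dL\le1$,

$$
\mathbb E f(x_{k+1})\le\mathbb E f(x_k)-\frac\gamma2\,\mathbb E\|\nabla f(x_k)\|^2+\frac{L\gamma^2S^2}{2}.
$$

Summing over $k\le T$ and using $f(x_{T+1})\ge f^*$, we get

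$$
\mathbb E\|\nabla f(x_R)\|^2\le \frac{LD_f^2}{\gamma T}+L\gamma S^2 .
$$

The inequalities $1/\gamma\le dL+S\sqrt T/\tilde D$ and $\gamma\le\tilde D/(S\sqrt T)$ now give (9). ∎

## 5 CONCLUSION

Given its direction, the four-point estimator is a directional derivative plus centered noise of variance at most $V$. Its unbiasedness and both variance bounds follow from this fact. The coefficient of $\|\nabla f(x)\|^2$ is at most $2$ in any one direction, but is exactly $d-1$ in the mean squared error. Removing the bias therefore does not remove the dimension from the complexity of the RSG method.

## A PROOFS

**Proof of Theorem 1.** The hypothesis says that $|q_n-a|\le cL\delta^n/2$. Hence $q_n\to a$ and $|q_{n+1}-q_n|\le cL\delta^n$. By (4),

$$
\mathbb E\left[(U-q_1)^2\right]=\sum_{n\ge1}\frac{(q_{n+1}-q_n)^2}{p_n}\le V. \tag{10}
$$

Since $q_1$ is a constant, $U$ is square integrable and $\operatorname{Var}(U)\le V$. In particular $U$ is integrable, so $\mathbb E[U]=q_1+\sum_{n\ge1}(q_{n+1}-q_n)=a$. ∎

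**Proof of Theorem 2.** Condition on $u$. By (3), Theorem 1 applies with $a=\langle g,u\rangle$, so

$$
\mathbb E[U\mid u]=\langle g,u\rangle,\qquad 
\langle g,u\rangle^2\le\mathbb E[U^2\mid u]\le\langle g,u\rangle^2+V. \tag{11}
$$

The matrix $\mathbb E[uu^T]$ is rotation invariant and has trace one, so it equals $I/d$. Since $G=dUu$ and $\|G\|^2=d^2U^2$, averaging (11) over $u$ gives

$$
\mathbb E[G]=d\,\mathbb E[uu^T]g=g,\qquad d\|g\|^2\le\mathbb E\|G\|^2\le d\|g\|^2+d^2V. \tag{12}
$$

Subtracting $\|g\|^2$ proves (6).

For the additional bound (7), write $u=y/\|y\|$ with $y$ standard Gaussian. The length $\|y\|$ is independent of $u$, and $\mathbb E\|y\|^4\ge(\mathbb E\|y\|^2)^2=d^2$. Therefore

$$
d^2\,\mathbb E\left[\langle g,u\rangle^2\langle w,u\rangle^2\right]\le\mathbb E\left[\langle g,y\rangle^2\langle w,y\rangle^2\right]=\|g\|^2+2\langle g,w\rangle^2 .
$$

To check the equality, rotate $w$ to the first coordinate vector; the expectation becomes $3g_1^2+\sum_{i>1}g_i^2$. Now multiply the upper bound in (11) by $d^2\langle w,u\rangle^2$ and average:

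$$
\mathbb E\left[\langle G,w\rangle^2\right]\le\|g\|^2+2\langle g,w\rangle^2+dV .
$$

Subtracting the squared mean $\langle g,w\rangle^2$ and using $\langle g,w\rangle^2\le\|g\|^2$ proves (7). ∎

**Proof of Corollary 1.** By (11), $\mathbb E[U]=\mathbb E\langle g,u\rangle=0$, so the variance of $dU$ equals $\mathbb E\|G\|^2$. Since $dV\le d^2V<B$, the upper bounds in (6), (12) and (7) give the strict inequality (1) in cases (a), (b) and (c), respectively. For necessity in (a) and (b), take $f(y)=\langle g,y\rangle$, which belongs to $C_L^{1,1}(\mathbb D)$ for every $g$. Let $\|g\|\to\infty$ in the lower bounds of (6) and (12), while $B$ stays fixed. This forces $2M\ge d-1$ and $2M\ge d$, respectively. ∎

## REFERENCES

Chen, G. 2020. "Unbiased Gradient Simulation for Zeroth-Order Optimization". In *Proceedings of the 2020 Winter Simulation Conference*. IEEE. DOI: 10.1109/WSC48552.2020.9384045.

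Ghadimi, S., and G. Lan. 2013. "Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming". *SIAM Journal on Optimization* 23(4):2341–2368.

Ma, S., and H. Huang. 2025. "On the Optimal Construction of Unbiased Gradient Estimators for Zeroth-Order Optimization". In *Advances in Neural Information Processing Systems*. arXiv:2510.19953.

Malladi, S., T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. 2023. "Fine-Tuning Language Models with Just Forward Passes". In *Advances in Neural Information Processing Systems*. arXiv:2305.17333.

McLeish, D. 2011. "A General Method for Debiasing a Monte Carlo Estimator". *Monte Carlo Methods and Applications* 17(4):301–315.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased Estimation with Square Root Convergence for SDE Models". *Operations Research* 63(5):1026–1043.

Xia, Y., and X.-T. Yuan. 2026. "On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization". arXiv:2610.19652.
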